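# Disentanglement without Orthogonality: Identifiability from the Hessian Condition Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen (2024) characterises disentanglement by two conditions on a generator: orthogonal Jacobian columns, and a condition derived from a diagonal tangent Hessian. We show that the Hessian condition identifies latent factors without orthogonality. It defines a class containing Allen's generators, linear ICA and additive decoders. We prove that *every* analytic generator in this class is globally identifiable for almost every factorised prior, in any ambient dimension and for scalar or vector factors. We then study the exceptions. Scalar factors that two additive models entangle either generate a flat manifold or follow explicit exponential families, including the Gaussian, gamma and beta laws. The same holds without additivity for entangled groups of four or more factors. This is a non-linear analogue of the Darmois–Skitovich theorem. It gives a sharp criterion, valid for all factorised priors, that needs $d+2$ observed dimensions where the known criterion needs $2d$.

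## 1 Introduction

A generator disentangles its data when each latent variable moves one underlying factor and leaves the others alone. Fitting the data with independent latents does not guarantee this (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Some constraint on the generator is needed.

Allen (2024) traces disentanglement in VAEs to two terms that diagonal posteriors tend to diagonalise. One is the Gram matrix of the decoder's Jacobian. The other is the decoder's Hessian in directions tangent to the data manifold. The first has been studied widely, but it is restrictive: it excludes even linear ICA with an oblique mixing matrix. The second enters Allen's argument only in combination with the first. Yet penalising mixed second derivatives alone disentangles GANs in practice (Peebles et al., 2020).

We study the second constraint by itself and call it **H**. We prove:

- **identifiability** of every analytic generator satisfying H, for almost every factorised prior (Thm. 4.1, Cor. 4.2);
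- **a normal form for the exceptions** on curved manifolds, in which the Gaussian of linear ICA is joined by a few classical families (Thm. 5.2);
- **a sharp dimension criterion** for additive decoders, valid for every factorised prior (Cor. 5.3); and
- **identifiability of dependent factors**, from curvature or from bounded ranges (Thms. 6.1, 6.2).

## 2 Background

**Notation:** For $g:\mathcal Z\to\mathbb R^m$ we write $J$ for the Jacobian and $G=J^\top J$ for the induced metric. Its Levi-Civita connection is $\nabla$ and its curvature is $R$. A metric is *flat* if $R\equiv0$. "Analytic" means real analytic.

**Models:** A *model* $(g,p)$ consists of:

- an analytic embedding $g$ of an open, possibly unbounded, box $\mathcal Z\subseteq\mathbb R^d$ into $\mathbb R^m$;
- a partition of the $d$ co-ordinates into non-empty *slots*; and
- a positive analytic probability density $p$ that factorises over slots.

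Slots may be vectors in §4. Elsewhere they are single co-ordinates, called *factors*.

**Identifiability:** Models $(g,p)$ and $(f,q)$, with latents $z$ and $w$, *match* if they have the same image $\mathcal M$ and $g_\#p=f_\#q$. Then $z$ and $w$ are two charts on $\mathcal M$. The transition $h=f^{-1}\circ g$ is an analytic diffeomorphism, and

$$p(z)=|\det Dh(z)|\;q(h(z)).\tag{1}$$

The models are *equivalent* if $h$ acts slot by slot, up to a permutation. The competing model may choose its own factorised prior, so a fixed Gaussian prior is a special case.

**Conditions C1–C2:** Allen's C1 says that $G$ is diagonal. Given C1, his C2 says that $\|\partial_ig\|$ depends only on $z_i$.

**Additive decoders:** A generator is *additive* if it is a sum of functions of single slots. For scalar slots this reads $g(z)=\sum_ig_i(z_i)$, and says that the Hessian penalty of Peebles et al. vanishes.

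**Linear ICA:** If $g$ and $f$ are linear, the Darmois–Skitovich theorem shows that only Gaussian factors can be entangled (Comon, 1994).

## 3 The Hessian Condition

**Condition H.** Mixed second derivatives are normal to the manifold: $J^\top\partial_i\partial_lg=0$ whenever $i,l$ lie in different slots.

Equivalently, $\nabla_{\partial_i}\partial_l=0$. This is the diagonality of the tangent-directed Hessian in Allen (2024, App. C).

**Lemma 3.1 (Pairwise metric).** *For scalar slots, H holds iff each entry $G_{il}$ depends only on $z_i$ and $z_l$. In particular, C1–C2 is equivalent to C1 together with H.*

*Proof.* Under H, the product rule gives $\partial_rG_{il}=0$ for $r\notin\{i,l\}$. Conversely, that property makes
$$2\langle\partial_i\partial_lg,\partial_rg\rangle=\partial_iG_{lr}+\partial_lG_{ir}-\partial_rG_{il}$$
vanish for all $r$ when $i\ne l$. ∎

Thus H holds for linear generators, additive generators and C1–C2 generators. It also survives any isometric bending of the manifold.

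**Dropping orthogonality:** Let $g(z)=\exp(\sum_iz_iA_i)x_0$ for commuting skew-symmetric matrices $A_i$. Horizontal and vertical shifts of a band-limited periodic image have this form. Here $G_{il}=\langle A_ix_0,A_lx_0\rangle$ is constant, so H holds. For an elongated sprite lying obliquely, the true position factors violate both C1 and additivity.

## 4 Hessian Condition + Independence ⇒ Identifiability

The Gaussian example shows that some priors must be excluded.

**Definition D1 (Generic prior).** The prior $p_B$ of a slot $B$ is *generic for $g$* if, at some point $z^*\in\mathcal Z$, the non-constant Taylor coefficients of $\log p_B$ are algebraically independent over the field generated by the non-constant Taylor coefficients of $g$.

That field is countable, so arbitrarily small random perturbations produce generic priors. Specifically, start from any prior $p^0$ and any $\epsilon>0$, and set

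$$p_B(z_B)\ \propto\ p_B^0(z_B)\exp\Big(\sum_{\nu\ne0}\frac{\zeta_{B,\nu}}{\nu!}\prod_{i\in B}\tanh(z_i)^{\nu_i}\Big),\tag{2}$$

where $\nu$ runs over multi-indices and the $\zeta_{B,\nu}$ are independent and uniform on $[-\epsilon,\epsilon]$.

**Theorem 4.1 (Generic slots cannot be split).** *Let $(g,p)$ and $(f,q)$ match, and let $f$ satisfy H. Then every slot of $z$ whose prior is generic for $g$ is a function of a single slot of $w$.*

*The conclusion also holds if H is weakened as follows: for all $j,l$ in different slots, some derivative $\partial_j^a\partial_l^bf$ with $a,b\ge1$ is everywhere normal to $\mathcal M$.*

**Corollary 4.2 (Identifiability).** *Fix any generator $g$ satisfying H, and draw $p$ by Eq. 2. With probability one, every matching model that satisfies H and has at least as many slots is equivalent to $(g,p)$.*

*Proof.* See Appendix A (by applying field derivations to Eq. 1).

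Only the prior is generic here. The generator may be linear or curved, and $m=d$ is allowed. One null set covers all competing models.

## 5 Entanglement ⇒ Flat or Classical

We now allow every factorised prior and ask what a failure of identifiability looks like.

**Lemma 5.1 (Blocks).** *Let two matching models satisfy H. Suppose $|S|=|T|$ and $w_T$ depends only on $z_S$. Then the remaining $w_j$ do not depend on $z_S$.*

*Proof.* See Appendix B.

So $h$ is a product of maps $z_S\mapsto w_T$ admitting no further split of this kind. We call these *blocks*. A block of size one is a correctly recovered factor, and a larger block is an entangled group.

Fixing the other latents turns a block into a pair of matching models satisfying H. By Lemma 3.1, its metric does not depend on the values fixed.

**Definition D2 (Classical factor).** A curve $x_i(z_i)$ with density $p_i$ is *classical* if, on some subinterval and after an analytic change of variable $z_i\mapsto t$,

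$$\frac{\mathrm dx_i}{\mathrm dt}=\frac{P(t)}{D(t)},\qquad p_i(t)\ \propto\ |D(t)|^{-2/n}\,e^{\theta\cdot x_i(t)}.\tag{3}$$

Here $n\in\{3,4\}$, $D$ is a non-zero real polynomial of degree at most $n$, and $\theta$ is a vector. The vector polynomial $P$ has degree $n-2$ and linearly independent coefficients.

By analyticity, the subinterval determines the whole factor. A classical factor thus follows an exponential family, possibly truncated, and its curve lists the sufficient statistics. Möbius changes of $t$ preserve the form of Eq. 3. The table gives all four cases with $n=3$ and two of those with $n=4$.

| $n$ | $D(t)$ | Statistics | Family |
|---|---|---|---|
| 3 | $1$ | $t,\ t^2$ | Gaussian |
| 3 | $t$ | $\log t,\ t$ | gamma |
| 3 | $t(1-t)$ | $\log t,\ \log(1-t)$ | beta |
| 3 | $1+t^2$ | $\arctan t,\ \log(1+t^2)$ | Pearson IV |
| 4 | $t^2$ | $1/t,\ \log t,\ t$ | generalised inverse Gaussian |
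| 4 | $t(1+t)$ | $\log t,\ \log(1+t),\ t$ | Kummer |

For additive $g$, let $r(S)$ be the dimension of the span of all velocities $g_i'(z_i)$, over all $i\in S$ and all values of $z_i$.

**Theorem 5.2 (Non-linear Darmois–Skitovich).** *Let two matching models satisfy H. Let $z_S\mapsto w_T$ be a block of size $k\ge2$ whose metric is not flat.*

*(a) If both generators are additive, then $r(S)=k+1$. All factors $(g_i,p_i)$, $i\in S$, and $(f_j,q_j)$, $j\in T$, are classical.*

*(b) If $k\ge4$, additivity is not needed. An open piece of the block is isometric to a hypersurface $\sum_ix_i(z_i)=\sum_jy_j(w_j)$ in Euclidean or Minkowski $(k+1)$-space. All $(x_i,p_i)$ and $(y_j,q_j)$ are classical.*

**Corollary 5.3 (Two spare dimensions suffice).** *Let $g$ be additive, with $r(S)\ge|S|+2$ whenever $|S|\ge2$. Then for every factorised prior $p$, every matching additive model is equivalent to $(g,p)$. For every $d\ge2$, this fails with $|S|+1$ in place of $|S|+2$.*

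*Proof.* See Appendix D for both results (by the converse of Abel's theorem).

For example, $g(z)=(z,\sum_iz_i^2,\sum_iz_i^3)\in\mathbb R^{d+2}$ meets the criterion.

## 6 Identifiability without Independence

In two situations the manifold alone identifies the factors, so they may be dependent. Write $\kappa_{il}=\langle R(\partial_i,\partial_l)\partial_l,\partial_i\rangle$ in the chart $z$.

**Theorem 6.1 (Curvature).** *Let analytic generators $g,f$ satisfy H and have the same image. Suppose that at one point, for all $i\ne l$, the vectors $(\kappa_{ir})_{r\ne i,l}$ and $(\kappa_{lr})_{r\ne i,l}$ are linearly independent. Then $h$ acts co-ordinatewise, up to a permutation.*

*Proof.* See Appendix C.

For additive $g$, the Gauss equation gives $\kappa_{il}=\langle n_i,n_l\rangle$, where $n_i$ is the normal part of $g_i''$. In the example after Cor. 5.3, the $n_i$ are pairwise non-parallel vectors in a plane whenever the $z_i$ are distinct. So Thm. 6.1 applies to it for $d\ge4$.

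**Theorem 6.2 (Bounded factors).** *Let $g,f$ be $C^2$ embeddings of compact boxes with the same image. Suppose that $\|\partial_ig\|$ depends only on $z_i$ and $\|\partial_jf\|$ only on $w_j$, for all $i,j$. Then $h$ acts co-ordinatewise, up to a permutation.*

*Proof.* See Appendix E.

Thus, for bounded factors, the column-norm form of C2 is enough by itself. This covers the sprite of §3 with uniformly distributed positions.

## 7 Worked Examples

**Gamma factors:** Let the $z_i$ be independent gamma variables with a common scale, and let
$$g(z)=(\log z_1,\dots,\log z_d,\ z_1+\dots+z_d).$$
Put $w_d=\sum_iz_i$, and $w_j=(z_1+\dots+z_j)/(z_1+\dots+z_{j+1})$ for $j<d$. The $w_j$ are independent, by the beta–gamma property (Lukacs, 1955). With $w_0=0$,
$$z_i=(1-w_{i-1})\,w_i\cdots w_d,$$
so $g$ is also additive in $w$. The two models match and no factor is recovered, although $r(S)=|S|+1$ for every non-empty $S$.

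**A case with $n=4$:** On $(0,\infty)^2$ put $w_1=1/(z_1+z_2)$ and $w_2=1/z_1-w_1$. Then
$$x=\Big(z_1+z_2,\ \frac1{z_1},\ \log\frac{z_2}{z_1}\Big)=\Big(\frac1{w_1},\ w_1+w_2,\ \log\frac{w_2}{w_1}\Big)$$
is additive in both charts, and $\mathrm dz/(z_1z_2)=\mathrm dw/(w_1w_2)$. Weighting this measure by $e^{-x_1-x_2+x_3}$ and normalising gives a law that factorises in both charts. This is the independence property of Matsumoto & Yor (2001).

**Flat blocks need not be classical:** Let $\varphi$ be any decreasing analytic diffeomorphism of $(0,\infty)$. Take the density proportional to $e^{-x_1-x_2}$ on $\{x_2>0,\ x_1>\varphi(x_2)\}$. It factorises in both of the additive charts
$$x=(z_1+\varphi(z_2),\ z_2)=(w_2,\ w_1+\varphi^{-1}(w_2)).$$
Since $\varphi$ is arbitrary, Thm. 5.2 cannot extend to flat blocks. Consistently with Thm. 4.1, these priors are determined by the generator.

## 8 Related Work

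Gresele et al. (2021), Buchholz et al. (2022) and Simon et al. (2026) study identifiability under Jacobian orthogonality. Horan et al. (2021) and Nelson et al. (2026) use exact or approximate isometry. Allen (2024) requires C1–C2 of both models, and distinct eigenvalues of the Hessian of the log density. Cunningham (2026) combines that Hessian with Ricci curvature to define pointwise disentanglement. None of our results assumes orthogonality.

The closest identifiability theorem is that of Lachapelle et al. (2023) for additive decoders. For scalar slots it needs the $2d$ vectors $g_i',g_i''$ to be linearly independent, so $m\ge2d$. Brady et al. (2025) treat higher-order interactions under similar rank conditions, and Matthes et al. (2025) develop related criteria. Those results allow dependent latents and finite smoothness. Using independence and analyticity, Thm. 4.1 removes the rank conditions at every order of interaction, and constrains only the tangential part of a derivative.

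Hypersurfaces that are additive in two charts were linked to algebraic curves by Lie and Wirtinger (see Little, 1983). Lemma B.1 and Step 1 of Appendix D adapt that theory. Our addition is that independence forces the curve to break into lines and conics, and then determines the densities. For $k=2$ and two smooth conics, $h$ is the chord construction of Adler et al. (2004). Sasada & Uozumi (2024) showed that such maps preserve independence; Prop. D.1 goes in the converse direction.

Our use of field derivations is in the spirit of Ax (1971). Appendix C uses an identity of the kind studied by Derdziński & Shen (1983), and the observation of Thomas (1936) that the Gauss equation can imply the Codazzi equation. For $d=2$, charts satisfying H are Chebyshev nets up to reparametrisation (see Ghys, 2011). Thm. 6.2 extends their classical uniqueness from boundary curves.

## 9 Conclusion

The Hessian half of Allen's mechanism identifies latent factors without the Jacobian half. It does so for every analytic generator satisfying it and almost every factorised prior. On curved blocks, in the cases covered by Thm. 5.2, only classical laws can be entangled.

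The results concern exact matching of noiseless population distributions. We do not show that training attains H, and we prove no stability bound. For flat blocks, and for non-additive blocks of size two or three, we show that the exceptional priors are non-generic but do not list them.

## References

- Adler, Bobenko & Suris (2004). Geometry of Yang–Baxter maps: pencils of conics and quadrirational mappings. *Comm. Anal. Geom.* 12.
- Allen (2024). Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.
- Arbarello, Cornalba, Griffiths & Harris (1985). *Geometry of Algebraic Curves I.* Springer.
- Ax (1971). On Schanuel's conjectures. *Ann. Math.* 93.
- Brady et al. (2025). Interaction asymmetry: a general principle for learning composable abstractions. *ICLR.*
- Buchholz, Besserve & Schölkopf (2022). Function classes for identifiable nonlinear independent component analysis. *NeurIPS.*
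- Comon (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Cunningham (2026). Disentanglement beyond generative models with Riemannian ICA. arXiv:2605.22531.
- Derdziński & Shen (1983). Codazzi tensor fields, curvature and Pontryagin forms. *Proc. London Math. Soc.* 47.
- Ghys (2011). Sur la coupe des vêtements. *Enseign. Math.* 57.
- Gresele et al. (2021). Independent mechanism analysis, a new concept? *NeurIPS.*
- Griffiths (1976). Variations on a theorem of Abel. *Invent. Math.* 35.
- Henkin & Passare (1999). Abelian differentials on singular varieties and variations on a theorem of Lie–Griffiths. *Invent. Math.* 135.
- Horan, Richardson & Weiss (2021). When is unsupervised disentanglement possible? *NeurIPS.*
- Hotta, Takeuchi & Tanisaki (2008). *D-Modules, Perverse Sheaves, and Representation Theory.* Birkhäuser.
- Hyvärinen & Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
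- Lachapelle et al. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS.*
- Little (1983). Translation manifolds and the converse of Abel's theorem. *Compositio Math.* 49.
- Locatello et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML.*
- Lukacs (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26.
- Matsumoto & Yor (2001). An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, II. *Nagoya Math. J.* 162.
- Matthes, Han & Shen (2025). Mechanistic independence: a principle for identifiable disentangled representations. arXiv:2509.22196.
- Nelson et al. (2026). Statistical and structural identifiability in representation learning. arXiv:2603.11970.
- Peebles et al. (2020). The Hessian penalty: a weak prior for unsupervised disentanglement. *ECCV.*
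- Pereira & Pirio (2015). *An Invitation to Web Geometry.* Springer.
- Sasada & Uozumi (2024). Yang–Baxter maps and independence preserving property. *Electron. J. Probab.* 29.
- Simon, Frossard & De Vleeschouwer (2026). Unsupervised disentanglement without compromises. arXiv:2606.21385.
- Thomas (1936). Riemann spaces of class one and their characterization. *Acta Math.* 67.

## Appendix A: Proof of Generic Identifiability

Let $\mathbb F$ be the fraction field of $\mathbb R[[w_1,\dots,w_d]]$. Let $\mathcal D=\mathbb F[\partial_1,\dots,\partial_d]$ be the ring of differential operators, filtered by order. Its graded ring is the ring $\mathbb F[\xi]$ of principal symbols. We use one standard fact.

**Fact 1** (Hotta et al., 2008, App. D). *Let $N$ be a left $\mathcal D$-module with finitely many generators, filtered by the order of the operators applied to them. If a homogeneous $\sigma\in\mathbb F[\xi]$ annihilates $\operatorname{gr}N$, then every $u\in N$ is annihilated by an operator whose principal symbol is a power of $\sigma$.*

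This says that the characteristic variety of the submodule $\mathcal Du$ lies in that of $N$.

**Proof of Theorem 4.1.** Suppose a generic slot $z_B$ depends on both $w_j$ and $w_l$, which lie in different slots. Translate so that the point in D1 is $z^*=0$, with $h(0)=0$ and $g(0)=0$. Let $K$ be the field generated by the Taylor coefficients of $g$ there.

Put $\psi=h^{-1}$, and regard all functions as power series in $w$. Choose a linear form $t=\lambda\cdot z_B$ such that $\partial_jt$ and $\partial_lt$ are not identically zero. By analyticity they are non-zero in $\mathbb F$. Choose $i\in B$ with $\lambda_i\ne0$, and put $V=\partial/\partial z_i\in\mathcal D$.

***(Equations)*** Up to constants, write $\log p=F(z_B)+F^\circ(z_{B^c})$ and $\log q=E(w)$, with $F,F^\circ,E$ vanishing at $0$. Then $\partial_j\partial_lE=0$. The hypothesis on $f=g\circ\psi$ and Eq. 1 give

$$J(\psi)^\top\partial_j^a\partial_l^b\,[g(\psi)]=0,\qquad F(\psi_B)=E-F^\circ(\psi_{B^c})-\log\frac{\det D\psi}{\det D\psi(0)}.\tag{4}$$

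***(Linearising)*** Let $\delta:\mathbb R\to\mathbb R$ be any field derivation vanishing on $K$. Apply it to power series coefficient by coefficient. It commutes with partial derivatives. Since $\psi(0)=0$, every power series $A$ satisfies
$$\delta[A(\psi)]=(\delta A)(\psi)+DA(\psi)X,\qquad X:=\delta\psi.$$
Now apply $\delta$ to Eq. 4. As $\delta g=0$ and $G(\psi)$ is invertible, we obtain

$$\partial_j^a\partial_l^bX=LX,\qquad(\delta F)(\psi_B)=e-v+L_0X.\tag{5}$$

Here $L$ is a matrix operator of order less than $a+b$, and
$$L_0X=-D(\log p)(\psi)X-\operatorname{tr}\big((D\psi)^{-1}DX\big).$$
Neither operator depends on $\delta$. The series $e$ is $\delta E$ plus a constant, and $v=(\delta F^\circ)(\psi_{B^c})$. Hence $\partial_j\partial_le=0$ and $Vv=0$.

***(Eliminating the competitor)*** Let $N$ be the $\mathcal D$-module with generators $\mathbf X^1,\dots,\mathbf X^d,\mathbf e,\mathbf v$ and relations
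$$\partial_j^a\partial_l^b\mathbf X=L\mathbf X,\qquad\partial_j\partial_l\mathbf e=0,\qquad V\mathbf v=0.$$
The principal symbol $\sigma$ of $V\partial_j^a\partial_l^b$ annihilates $\operatorname{gr}N$. By Fact 1, some operator $\Lambda$ with principal symbol $\sigma^s$ annihilates $\mathbf e-\mathbf v+L_0\mathbf X$.

For each $\delta$, sending the generators to $X,e,v$ defines a module map $N\to\mathbb F$. So Eq. 5 gives

$$\Lambda\big[(\delta F)(z_B)\big]=0\qquad\text{for every }\delta.\tag{6}$$

***(Contradiction)*** The coefficients of $F$ extend to a transcendence basis of $\mathbb R$ over $K$, on which a derivation can be prescribed freely. So $\delta F$ can be any series without constant term. Eq. 6 then gives $\Lambda(t^n)=0$ for all $n\ge1$.

Let $\rho$ be the order of $\Lambda$. By the chain rule,
$$t^{-n}\Lambda(t^n)=\sum_{r=0}^{\rho}c_r\,t^{-r}\,n(n-1)\cdots(n-r+1),$$
with $c_r\in\mathbb F$ independent of $n$ and $c_\rho=\big(\lambda_i(\partial_jt)^a(\partial_lt)^b\big)^s\ne0$. A non-zero polynomial in $n$ cannot vanish at every positive integer. ∎

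**Proof of Corollary 4.2.** The exponent in Eq. 2 is bounded and analytic. Fix $z^*$, a slot $B$ and an order $s$. Condition on the $\zeta_{B,\nu}$ with $|\nu|>s$.

Since $\tanh'\ne0$, the derivatives of $\log p_B$ of orders $1,\dots,s$ at $z^*$ are an invertible affine function of the remaining $\zeta_{B,\nu}$. They therefore have a joint density, and almost surely satisfy none of the countably many non-trivial polynomial equations over $K$. So all slots are generic almost surely.

By Thm. 4.1, each $z$-slot is then a function of one $w$-slot. Every $w$-slot is used, because $D\psi$ is invertible. There are at least as many $w$-slots as $z$-slots, so the assignment is a bijection. ∎

## Appendix B: Blocks

**Proof of Lemma 5.1.** Write $z=(s,y)$ with $s=z_S$. Both $Dh$ and its inverse are block triangular. So $s\mapsto w_T$ is a diffeomorphism, and so is $\phi_s:y\mapsto w_{T^c}$ for each $s$. Integrating Eq. 1 over $y$, and dividing Eq. 1 by the result, shows that every $\phi_s$ pushes $p_{S^c}$ to $q_{T^c}$.

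By Lemma 3.1, the co-ordinates $w_{T^c}$ identify all slices $\{s=\text{const}\}$ with one Riemannian box $\mathcal N$. For $i\in S$, consider
$$X_s=\frac{\partial}{\partial z_i}-\sum_{j\in T}\frac{\partial w_j}{\partial z_i}\frac{\partial}{\partial w_j}=\sum_{j\notin T}\frac{\partial w_j}{\partial z_i}\frac{\partial}{\partial w_j}.$$
The second expression is tangent to the slice. The first is parallel along the slice, by H for both models and because its coefficients are constant there. So $X_s$ is a parallel field on $\mathcal N$, and $\partial_{s_i}\phi_s=X_s\circ\phi_s$.

Any parallel field $Y$ on the box $\mathcal N$ is the gradient of a function $u$. The derivative $\partial_{s_i}u(\phi_s(y))=\langle Y,X_s\rangle$ does not depend on $y$. Moving $s_i$ therefore shifts the random variable $u(\phi_s(y))$, $y\sim p_{S^c}$, by a constant. Its law does not change, so the shift is zero. Hence $\langle Y,X_s\rangle=0$ for all $s$ and all parallel $Y$. Taking $Y=X_s$ gives $X_s=0$. ∎

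Now fix a block of size $k\ge2$. Call a point *regular* if every entry of $Dh$ that is not identically zero is non-zero there. Regular points form a dense open set. By the definition of a block, at a regular point:

> **(I)** No proper non-zero subspace is spanned both by some of the $\mathrm dz_i$ and by some of the $\mathrm dw_j$. Taking annihilators, the same holds for the two frames of tangent vectors.

Let $\mathcal A$ be the space of analytic germs at a regular point that are additive in both charts, modulo constants.

**Lemma B.1.** *At a regular point, the $2k$ powers $\mathrm dz_i^s,\mathrm dw_j^s$ are linearly independent for every $s\ge3$, and $\dim\mathcal A\le k+1$. If equality holds, a basis of $\mathcal A$ immerses the block locally in $\mathbb R^{k+1}$ with non-degenerate second fundamental form.*

*Proof.* Let $\mathcal Q$ be the space of quadratic forms that are diagonal in both frames. The kernel of such a form is a co-ordinate subspace for both frames. By (I), every non-zero element of $\mathcal Q$ is therefore non-degenerate. Two independent elements would have a non-zero combination with a zero diagonal entry, so $\dim\mathcal Q\le1$.

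Suppose $\sum_ia_i\mathrm dz_i^s=\sum_jb_j\mathrm dw_j^s$ with $s\ge3$. The Hessian of this polynomial at the vector $\partial/\partial z_i$ lies in $\mathcal Q$ and equals $s(s-1)a_i\mathrm dz_i^2$. It is degenerate, so $a_i=0$. Then every $b_j=0$ too.

The lowest-order term of an element of $\mathcal A$ is such a common sum of powers. So an element is determined by its first and second derivatives. The first derivatives contribute at most $k$ dimensions. Elements with zero gradient have Hessian in $\mathcal Q$, and contribute at most one more. Equality requires that all gradients occur, and that some element has zero gradient and non-degenerate Hessian. ∎

## Appendix C: Curvature

Under H, $R(\partial_i,\partial_l)\partial_r=\nabla_i\nabla_l\partial_r-\nabla_l\nabla_i\partial_r=0$ for $r\notin\{i,l\}$. By antisymmetry,

$$\langle R(\partial_i,\partial_l)u,v\rangle=\kappa_{il}(u_lv_i-u_iv_l).\tag{7}$$

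Let $A$ be any linear map of a tangent space that is diagonal in the $w$-frame. The alternating expression $R(x,y)Au+R(y,u)Ax+R(u,x)Ay$ vanishes on triples of distinct $w$-frame vectors, so it vanishes identically.

Write $A\partial_l=\sum_iA_{il}\partial_i$ in the $z$-frame. Evaluate the expression on $(\partial_i,\partial_l,\partial_r)$ and pair it with $\partial_r$. By Eq. 7,

$$\kappa_{ir}A_{il}=\kappa_{lr}A_{li}\qquad(i,l,r\text{ distinct}).\tag{8}$$

**Proof of Theorem 6.1.** Near the given point, Eq. 8 forces $A_{il}=0$ for $i\ne l$. So every $w$-diagonal map is $z$-diagonal, and the frames agree up to scale and a permutation. The permutation is locally constant. The entries of $Dh$ that vanish near the point vanish everywhere, by analyticity. ∎

**Lemma C.1.** *A non-flat block of size $k\ge4$ has, near some regular point, an isometric immersion into Euclidean or Minkowski $(k+1)$-space whose co-ordinates form a basis of $\mathcal A$.*

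*Proof.* Work with the block's own metric, near a regular point where $R\ne0$.

***(Gauss equation)*** Draw an arrow $i\to l$, for $i\ne l$, if $A_{il}\ne0$ for some $w$-diagonal $A$. This graph is strongly connected. Otherwise a proper $z$-co-ordinate subspace would be invariant under all such $A$, contradicting (I).

A *move* replaces a pair $\{i,r\}$ by $\{l,r\}$, where $i\to l$ and $l\ne r$. In a strongly connected graph, moves connect any two pairs. Indeed, to replace $i$ by any $l\ne r$, follow a simple path from $i$ to $l$. If the path passes through $r$, first move $r$ to $l$ and then move $i$ to $r$.

By Eq. 8, moves preserve the property $\kappa_{ir}\ne0$. So all $\kappa_{ir}$ are non-zero. Eq. 8 then shows that every arrow $i\to l$ is reversible, and that $\kappa_{lr}/\kappa_{ir}$ does not depend on $r$.

Choose a spanning tree, and numbers $\eta_i\ne0$ with $\eta_l/\eta_i$ equal to this ratio on its edges. The quantity $\kappa_{ir}/(\eta_i\eta_r)$ is invariant under moves along the tree, hence constant. After rescaling, $\kappa_{il}=\varepsilon\eta_i\eta_l$ with $\varepsilon=\pm1$. The $\eta_i$ can be chosen analytic, since $\eta_1^2=\varepsilon\kappa_{12}\kappa_{13}/\kappa_{23}$ and $\eta_l=\varepsilon\kappa_{1l}/\eta_1$.

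Put $\Pi=\sum_i\eta_i\mathrm dz_i^2$. Eq. 7 becomes the Gauss equation
$$\langle R(x,y)u,v\rangle=\varepsilon\big(\Pi(y,u)\Pi(x,v)-\Pi(x,u)\Pi(y,v)\big).$$
Eq. 8 becomes $\eta_iA_{il}=\eta_lA_{li}$. So every $w$-diagonal map is $\Pi$-self-adjoint, and $\Pi$ is diagonal in the $w$-frame too.

***(Codazzi equation)*** Let $\beta_i=\Pi(\partial_i,\cdot)$ and $T_{il}=(\nabla_i\Pi)(\partial_l,\cdot)-(\nabla_l\Pi)(\partial_i,\cdot)$. By H, $(\nabla_i\Pi)(\partial_l,\partial_r)=0$ for distinct indices. So $T_{il}=\tau_{il}\beta_l-\tau_{li}\beta_i$ for some functions $\tau_{il}$. The second Bianchi identity gives
$$T_{il}\wedge\beta_r+T_{lr}\wedge\beta_i+T_{ri}\wedge\beta_l=0.$$
The coefficient of $\beta_l\wedge\beta_r$ gives $\tau_{il}+\tau_{ir}=0$. There are at least three indices other than $i$, so all $\tau_{il}=0$.

***(Immersion)*** The fundamental theorem of hypersurfaces now gives a local analytic isometric immersion $x$ with second fundamental form $\Pi$. The target is Euclidean if $\varepsilon=1$ and Minkowski if $\varepsilon=-1$.

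In either chart, a mixed derivative of $x$ has zero tangential part by H, and zero normal part because $\Pi$ is diagonal. So the co-ordinates of $x$ lie in $\mathcal A$. They are independent because $\Pi\ne0$, and form a basis by Lemma B.1. ∎

## Appendix D: Proof of the Normal Form

Let $C\subset\mathbb P^k(\mathbb C)$ be a reduced, possibly reducible, algebraic curve with dualising sheaf $\omega_C$. Local sections of $\omega_C$ at a point $Q$ are the meromorphic forms $\omega$ on the normalisation such that

$$\sum_{Q'\text{ over }Q}\operatorname{Res}_{Q'}(\varphi\,\omega)=0\qquad\text{for all }\varphi\in\mathcal O_{C,Q}.\tag{9}$$

**Fact 2 (Abel's theorem and its converse;** Griffiths, 1976; Henkin & Passare, 1999; Pereira & Pirio, 2015, Chs. 3–4**).** *Let $N$ holomorphic arcs cross a hyperplane transversally at distinct points, so that each nearby hyperplane $\xi$ meets them at points $Q_\alpha(\xi)$. Consider holomorphic forms $\omega_\alpha$ on the arcs with $\sum_\alpha Q_\alpha^*\omega_\alpha=0$.*

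*(i) If there is such a relation with no $\omega_\alpha$ identically zero, the arcs lie on a reduced algebraic curve $C$ of degree $N$.*

*(ii) For arcs on such a curve, the relations are exactly the restrictions of global sections of $\omega_C$.*

**Proposition D.1.** *Suppose $\dim\mathcal A=k+1$ for a block of size $k\ge2$. Let $x=\sum_ix_i(z_i)=\sum_jy_j(w_j)$ be a basis. Then all $(x_i,p_i)$ and $(y_j,q_j)$ are classical.*

*Proof.* Index the $2k$ factors by $\alpha$, with parameters $t_\alpha$ and log densities $F_\alpha$. Put $(c_\alpha,\varepsilon_\alpha)=(x_i,+1)$ for the first model and $(-y_j,-1)$ for the second. Then $\sum_\alpha\mathrm dc_\alpha=0$.

By Lemma B.1, the tangent hyperplane $\xi$ of $x$ is a local co-ordinate on the block. View it as a hyperplane in $\mathbb P^k$. It contains the points $Q_\alpha=[c_\alpha'(t_\alpha)]$, which are distinct by (I). The Hessian of $\xi\cdot x$ at its critical point is non-degenerate, and equals
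$$\operatorname{diag}(\xi\cdot x_i'')=Dh^\top\operatorname{diag}(\xi\cdot y_j'')\,Dh.$$
So the arcs $t\mapsto[c_\alpha'(t)]$ cross $\xi$ transversally. Taking determinants and using Eq. 1 gives

$$\sum_\alpha\varepsilon_\alpha F_\alpha(t_\alpha)=\tfrac12\sum_\alpha\varepsilon_\alpha\log|\xi\cdot c_\alpha''(t_\alpha)|.\tag{10}$$

Since $\xi\cdot c_\alpha'=0$, Eq. 10 is unchanged when a factor is reparametrised and its density is transformed accordingly. We complexify all germs, choosing branches of the logarithms.

***Step 1: the arcs lie on a canonical curve.*** Apply Fact 2 to the forms $\omega_\ell=\ell\cdot\mathrm dc_\alpha$, for linear forms $\ell$. The arcs lie on a curve $C$ of degree $2k$, and $h^0(\omega_C)=\dim\mathcal A=k+1$. Each component of $C$ contains as many arcs as its degree. The $\mathrm dc_\alpha$ extend to a vector-valued rational form $\mathrm dc$ on $C$.

Since $\omega_\ell/\omega_{\ell'}=\ell/\ell'$, the assignment $\ell\mapsto\omega_\ell$ defines an injection $\mathcal O_C(1)\to\omega_C$ with cokernel of finite length. By Riemann–Roch and duality, that length is
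$$\chi(\omega_C)-\chi(\mathcal O_C(1))=-2\chi(\mathcal O_C)-2k=2-2h^0(\mathcal O_C)\le0.$$
So $\omega_\ell$ generates $\omega_C$ wherever $\ell\ne0$. This has two consequences on the normalisation:

- **(a)** local sections of $\omega_C$ have poles no worse than those of $\mathrm dc$;
- **(b)** $\mathrm dc$ has no zeros, since holomorphic forms without zeros satisfy Eq. 9.

***Step 2: every component is a line or a conic.*** Use a general ratio $\tau$ of real linear forms as the parameter on every arc. Then $t_\alpha$ and $\xi\cdot c_\alpha''$ are algebraic functions of $\xi$.

Differentiate Eq. 10 three times. The cubes $\mathrm dt_\alpha^3$ are independent by Lemma B.1. So each $F_\alpha'''$ is an affine combination of the $F_\beta',F_\beta''$, with algebraic coefficients. Restrict to a pencil of hyperplanes along which $t_\alpha$ varies. This gives an inhomogeneous linear system of ordinary differential equations, with coefficients algebraic in $t_\alpha$. Hence there is a finite set $\Sigma\subset\mathbb C$ such that every $F_\alpha$ continues analytically along all paths avoiding $\Sigma$.

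Let $\Omega\subset C$ be the finite set of singular points, poles of $\mathrm dc$, and points where $\tau$ lies in $\Sigma\cup\{\infty\}$ or is not a local co-ordinate. Move the base hyperplane slightly so that it misses $\Omega$.

Suppose a component $\Gamma$ contains two arcs $\alpha,\beta$ of the same sign. Then $\Gamma$ is not a line. By biduality, a general tangent hyperplane $\xi_*$ of $\Gamma$ misses $\Omega$, and meets $C$ in one double point and $2k-2$ simple points.

The monodromy of hyperplane sections of $\Gamma$ is doubly transitive. Indeed, the variety of triples $(Q,Q',\xi)$ with $Q\ne Q'$ in $\Gamma\cap\xi$ is irreducible (Arbarello et al., 1985, Ch. III). So there is a path from the base hyperplane to $\xi_*$ along which $Q_\alpha$ and $Q_\beta$ merge. We may take its hyperplanes to miss $\Omega$, and to be transverse to $C$ before the endpoint.

Continue Eq. 10 along this path and take real parts. The left side stays bounded. On the right, every $\xi\cdot c_\gamma''$ has a finite limit, which is zero exactly for $\gamma=\alpha,\beta$. Those two terms have the same sign, so the right side diverges. This is a contradiction.

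Each component is therefore a line with one arc, or a smooth conic with one arc of each sign. There are equally many lines of each sign.

***Step 3: the curves.*** Each component contains a real arc, so it has a real parametrisation $t\mapsto[P(t)]$. Here $P$ has independent coefficients and degree $n-2$, with $n=3$ for a line and $n=4$ for a conic. Choose $t=\infty$ to be a general real point of the component.

By (b), $\mathrm dc=P(t)\,\mathrm dt/D(t)$ for a real polynomial $D$. This form has neither a zero nor a pole at infinity, so $\deg D=n$. This is the first half of Eq. 3.

***Step 4: the densities.*** Use $t$ as the parameter, and put $\Phi_\alpha=F_\alpha+\frac12\log|D|$. At an intersection point, $\xi\cdot c_\alpha''=\xi\cdot P'(t_\alpha)/D(t_\alpha)$.

On a conic, the two values $\xi\cdot P'(t_\alpha)$ are the slopes of a quadratic at its two roots. They are opposite, so they cancel in Eq. 10. On a line, $P'=b_\alpha$ is constant, and $[b_\alpha]$ is the point $t=\infty$. Thus

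$$\sum_\alpha\varepsilon_\alpha\Phi_\alpha(t_\alpha)=\tfrac12\sum_{\text{lines}}\varepsilon_\alpha\log|\xi\cdot b_\alpha|.\tag{11}$$

Pair each positive line $\alpha$ with a negative line $\beta$, and add the auxiliary line $s\mapsto[b_\alpha+sb_\beta]$ to $C$. Since the points $[b_\alpha]$ are general, these lines are new and distinct. Call the enlarged curve $C^+$.

A general hyperplane $\xi$ meets an auxiliary line at $s=-\xi\cdot b_\alpha/\xi\cdot b_\beta$. So the differential of Eq. 11 is a relation between the forms $\varepsilon_\alpha\mathrm d\Phi_\alpha$ on the arcs and the forms $-\mathrm ds/2s$ on the auxiliary lines. By Fact 2(ii), these extend to a global section of $\omega_{C^+}$.

The auxiliary forms have only simple poles, at the points $[b_\alpha]$, with residues $-\varepsilon_\alpha/2$. At any other point of $C$ they contribute nothing to Eq. 9. There the remaining forms give a local section of $\omega_C$, so by (a) their poles are no worse than those of $\mathrm dc$. At $[b_\alpha]$, Eq. 9 shows that $\mathrm d\Phi_\alpha$ has a simple pole with residue $\frac12$.

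Now consider $\mathrm d\big(F_\alpha+\frac2n\log|D|\big)$. On a conic it equals $\mathrm d\Phi_\alpha$. On a line it equals $\mathrm d\Phi_\alpha+\frac16\mathrm d\log D$, and the residues at infinity cancel. In both cases it is regular at infinity, with poles bounded by $D$.

It therefore equals $U(t)\,\mathrm dt/D(t)$ for a real polynomial $U$ of degree at most $n-2$. The coefficients of $P$ are independent, so $U=\theta\cdot P$ for some $\theta$. Integrating gives the second half of Eq. 3. ∎

**Proof of Theorem 5.2 and Corollary 5.3.** Suppose both generators are additive. On a block, the co-ordinates of $g$ span a subspace of $\mathcal A$ of dimension $r(S)$. So $k\le r(S)\le k+1$ by Lemma B.1.

Under the hypothesis of Cor. 5.3, this excludes every block of size $k\ge2$. The gamma example of §7 shows sharpness.

If $r(S)=k$, the block is an open subset of an affine space, hence flat. Otherwise, co-ordinates on its affine span form a basis of $\mathcal A$, and Prop. D.1 gives part (a). Part (b) follows from Lemma C.1 and Prop. D.1. ∎

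## Appendix E: Proof for Bounded Factors

**Proof of Theorem 6.2.** The diffeomorphism $h$ preserves tangent cones, so it permutes the faces of the box and respects their incidences. After permuting and reversing axes, it sends each face to the corresponding face.

Reparametrise all factors by arc length. Corresponding edges have equal length, so both domains become the same box $\prod_i[0,\ell_i]$. Moreover, $g=f$ on its edges. We show $g=f$ by induction on $d$. For $d\ge2$ we may assume equality on the boundary.

Let $\Delta_s$ be the part of the box where $\sum_iz_i\le s$. If $g\ne f$, let $s$ be maximal with $g=f$ on $\Delta_s$. Then $Dg=Df$ on $\Delta_s$; for $s=0$ this follows from the edges.

Put $u=g-f$ and $\rho_i=\langle u,\partial_ig+\partial_if\rangle$. Both generators have unit speeds, so
$$\partial_i\rho_i=\langle u,\partial_i^2g+\partial_i^2f\rangle.$$
From any point of $\Delta_{s+\epsilon}$, decreasing $z_i$ by at most $\epsilon$ reaches $\Delta_s$ or the boundary, where $\rho_i=0$. Hence $|\rho_i|\le C\epsilon\sup_{\Delta_{s+\epsilon}}|u|$ on $\Delta_{s+\epsilon}$.

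On the other hand, uniformly on $\Delta_{s+\epsilon}$ as $\epsilon\to0$,
$$u=f(h(z))-f(z)=(Df+o(1))(h(z)-z),\qquad\rho=(2Df^\top Df+o(1))(h(z)-z).$$
So $|u|\le C'\max_i|\rho_i|$ for small $\epsilon$. Together the two bounds give $\sup|u|\le CC'\epsilon\sup|u|$. Thus $u=0$ on $\Delta_{s+\epsilon}$ for small $\epsilon$, contradicting the choice of $s$. ∎
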